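\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\U}{\mathcal U}
\newcommand{\Reg}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Width Threshold for Certifying Near-Optimal Policies\\ under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A set-valued policy is safe if every selection from it stays within a prescribed loss of the optimum under every plausible model. Song and Marrero proved that testing safety in an interval Markov decision process is coNP-hard, and their efficient sufficient tests can be arbitrarily conservative. We determine, up to a logarithmic factor, how much of the uncertainty an efficient test must give up. For horizon $T$ and centered intervals, we give a polynomial-time certificate that accepts every safe policy once the intervals are narrowed by the factor $4T$ and the loss limit is multiplied by $O(H)$, where $H\le T$ is the effective horizon. Further narrowing brings this multiplier arbitrarily close to one. Neither factor depends on the number of states or actions. Conversely, for every fixed $T\ge24$, it is NP-hard to distinguish a policy that is optimal under every model from one that is suboptimal under some model in intervals $T/(5\ln T)$ times narrower. For discounted models with $n$ states and arbitrary cycles, narrowing by $O(n)$ suffices, and narrowing by $n^{1-\varepsilon}$ leaves the problem hard. The certificates bound the conservatism of incremental procedures that construct set-valued policies.

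\section{Introduction}

Decision support based on a Markov decision process (MDP) can recommend several actions at each state and let a person choose among them. Since rewards and transition probabilities are estimated, the recommendation should remain close to optimal throughout a set of plausible models. \citet{song} formalize this requirement for interval uncertainty. Their Theorem~2(i) shows that finding a violating model is NP-hard, even with known rewards, a fixed discount factor, and one recommended action per state. They therefore build policies using computable upper bounds on the loss, called certificates.

That theorem concerns exact verification. Interval endpoints and loss limits are modeling choices, so a test that is correct up to a controlled change in both would often be enough. The theorem does not exclude such a test, and the separated and coupled certificates of \citet{song} do not supply one. They can report a positive loss for a policy that is optimal in every model, however far the intervals are narrowed.

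We study this relaxed problem. A test must accept a policy whose loss is at most $\delta$ on the full intervals. It must reject a policy whose loss exceeds $\alpha\delta$ on intervals contracted to a fraction $\lambda$ of their width. For horizon $T$, we show that the boundary between tractable and hard values of $\lambda$ lies between $1/(4T)$ and $5\ln T/T$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.7em]
\item We strengthen the hardness of verification from $\lambda=\alpha=1$ to every $\lambda\ge5\ln T/T$ and every $\alpha$. The result keeps all three restrictions of the earlier theorem and holds at each fixed horizon $T\ge24$ (Theorem~\ref{thm:finite}(ii)).

\item We give a polynomial-time certificate that matches this bound up to a factor $O(\log T)$. It solves the problem for $\lambda\le1/(4T)$ with $\alpha=1+17\lambda TH$, for arbitrary set-valued policies and with uncertainty in both rewards and transitions (Theorem~\ref{thm:finite}(i)).

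\item We determine the exponent of the threshold for discounted models with cycles. With $n$ states, the problem is tractable for $\lambda\le1/(42(n+1))$ and hard for $\lambda=n^{-1+\varepsilon}$ (Theorem~\ref{thm:stationary}).

\item We show that neither the loss factor nor the condition on centering can be removed (Proposition~\ref{prop:needed}). We also obtain a construction that rejects an action only when adding it would exceed the loss limit on the full intervals (Corollary~\ref{cor:augment}).
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} defines the verification problem. Section~\ref{sec:analysis} states the results and explains the arguments. Section~\ref{sec:discussion} lists the remaining gaps. The electronic companion states the external results we use and contains all proofs.

\section{Related Literature}\label{sec:lit}

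The problem comes from work on set-valued policies and regret. The methods come from robust control and the theory of approximation.

\subsection{Set-Valued Policies and Model-Relative Regret}

\citet{fard} study near-optimal set-valued policies for a known model, and \citet{song} extend the requirement to a set of models. For rectangular sets, dynamic programming computes the worst-case value of a policy \citep{iyengar,nilim}. Loss relative to each model's optimum is harder because two policies share the uncertain parameters. \citet{xu} and \citet{ghavamzadeh} give hardness results for regret objectives, while \citet{ahmed} and \citet{rigter} develop solution methods.

Besides \citet{song}, the closest work is \citet{engelen}. They prove that certifying the regret of one policy is coNP-hard under rectangular uncertainty, is also hard for the complement of the square-root-sum problem, and is $\forall\mathbb R$-complete under general polytopic uncertainty. Their results concern an exact threshold on one uncertainty set. Ours concern a gap between nested sets and include algorithms. We know of no earlier polynomial-time loss certificate for interval MDPs whose width and loss factors are independent of the number of states.

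\subsection{Robust Control and Interval Matrices}

Measuring conservatism by a rescaling of the uncertainty is standard in robust control. The matrix cube theorem of \citet{bental} is a leading example. Our semidefinite relaxation is a form of the diagonal-scaling bound of \citet{doyle}, whose gap is unbounded in general \citep{treil}. \citet{hartman} use semidefinite programming to approximate the radius of nonsingularity of a matrix with equal entrywise half-widths. For arbitrary half-widths, \citet{rump} obtains a factor linear in the dimension from an inequality for cycle products. Our certificate for models with cycles adapts his choice of signs and geometric weights to transition rows and to a one-sided constraint.

\subsection{Semidefinite Relaxations and Hardness of Approximation}

\citet{alon} use Grothendieck's inequality to approximate bilinear forms over a cube. We apply that inequality once per decision epoch. The iteration is close to its Banach-lattice form \citep[see][]{pisier}, and we claim no novelty for it. Our main reduction uses the long-code graph and the noise inequality of \citet{dmr}. It starts from unique games with completeness near one half, whose hardness follows from the 2-to-2 Games Theorem \citep{dkkms,bks,kms}. It does not need the recently announced proof of the Unique Games Conjecture \citep{openai}. We take from \citet{song} the device of expressing a signed bilinear form as the difference between two actions at a start state. Proposition~\ref{prop:needed} uses Fourier decoding in the manner of \citet{hastad}.

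\section{Problem Setting}\label{sec:setting}

We define the models first, then the loss, and then the relaxed verification problem. All numerical inputs are rational and encoded in binary.

\subsection{Decision Model and Nested Intervals}

There are $n$ states, and state $s$ has a finite nonempty action set $\mathcal A(s)$. A model $M$ assigns a reward $r_{sa}$ and a transition row $p_{sa}$ to each state-action pair. An \emph{interval MDP} consists of a nominal model $M^0=(r^0,p^0)$ and half-widths $\eta_{sa}\ge0$ and $0\le\rho_{sa,j}\le\min\{p^0_{sa,j},1-p^0_{sa,j}\}$. Its uncertainty set at width $\lambda\in[0,1]$ is
\[
\U_\lambda=\Bigl\{M:\ |r_{sa}-r^0_{sa}|\le\lambda\eta_{sa},\ \ |p_{sa,j}-p^0_{sa,j}|\le\lambda\rho_{sa,j},\ \ \sum_jp_{sa,j}=1\ \text{ for all }s,a,j\Bigr\}.
\]
These are the nested sets of \citet{song} when the intervals are centered at $M^0$. Section~\ref{sec:needed} treats other intervals.

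The MDP has \emph{horizon} $T$ if its states consist of layers $0,\dots,T-1$ and an absorbing state $\bot$, and every possible transition from a layer leads to a later layer or to $\bot$. State $\bot$ has one action and known reward zero. A finite-horizon problem takes this form when the epoch is part of the state. In this case the discount factor satisfies $0<\gamma\le1$, and the \emph{effective horizon} is $H=\sum_{t<T}\gamma^t$. For other MDPs, $0<\gamma<1$ and $H=1/(1-\gamma)$.

\subsection{Set-Valued Policies and Performance Loss}

A set-valued policy $\Pi$ specifies nonempty menus $\Pi(s)\subseteq\mathcal A(s)$. It is a \emph{singleton} if each menu has one action. A deterministic stationary policy $\pi$ is \emph{compliant} if $\pi(s)\in\Pi(s)$ for all $s$. Write $V^\pi_M$ for its expected discounted reward, $V^\star_M$ for the optimal value, and $W^\Pi_M$ for the smallest compliant value. The last two solve the Bellman equations \citep{puterman}
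\[
V^\star_M(s)=\max_{a\in\mathcal A(s)}\{r_{sa}+\gamma p_{sa}^\top V^\star_M\},\qquad
W^\Pi_M(s)=\min_{a\in\Pi(s)}\{r_{sa}+\gamma p_{sa}^\top W^\Pi_M\}.
\]
The loss at width $\lambda$ is
\[
\Reg^\lambda_s(\Pi)=\max_{M\in\U_\lambda}\{V^\star_M(s)-W^\Pi_M(s)\},\qquad
\Reg^\lambda(\Pi)=\max_s\Reg^\lambda_s(\Pi).
\]
It is nondecreasing in $\lambda$ and under enlargement of the menus.

\subsection{Relaxed Verification}

\begin{definition}[$(\lambda,\alpha)$-verification]
Let $0<\lambda\le1\le\alpha$. Given an interval MDP, a set-valued policy $\Pi$, and a limit $\delta\ge0$, accept if $\Reg^1(\Pi)\le\delta$ and reject if $\Reg^\lambda(\Pi)>\alpha\delta$. Either answer is allowed otherwise.
\end{definition}

An accepted policy has loss at most $\alpha\delta$ on $\U_\lambda$. A rejected policy has loss above $\delta$ on $\U_1$. Exact verification with a common limit is the case $\lambda=\alpha=1$.

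\section{Solution Methods and Theoretical Analysis}\label{sec:analysis}

We first reduce certification to a question about one Markov chain. We then answer that question for finite horizons and for models with cycles, with a hardness result in each case.

\subsection{A Common Certification Procedure}

Fix any compliant policy $\pi$. The advantage of action $a$ at state $s$ is
\[
A_M(s,a)=r_{sa}+\gamma p_{sa}^\top V^\pi_M-V^\pi_M(s).
\]
A \emph{signed advantage} is a function $f(M)=\pm A_M(s,a)$. Its largest increase at width $\lambda$ is
\[
\omega_f(\lambda)=\max_{M\in\U_\lambda}f(M)-f(M^0)\ge0.
\]
We call a rational number $E$ a \emph{$\theta$-estimate} of $f$ at width $\lambda$ if $\omega_f(\lambda)\le E\le\theta\,\omega_f(1)$.

\begin{proposition}[From advantages to cumulative loss]\label{prop:reduce}
Let $\theta\le1$. Given $\theta$-estimates of all signed advantages at width $\lambda$, one can compute in polynomial time a vector $C$ such that
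\[
\Reg^\lambda_s(\Pi)\le C(s)\le\Reg^0_s(\Pi)+(4\theta+\lambda)H\,\Reg^1(\Pi)\quad\text{for every }s.
\]
\end{proposition}

The error is proportional to the true loss, whatever the size of the rewards. In particular, $C=0$ when all recommended actions are optimal throughout $\U_1$. The separated and coupled bounds of \citet{song} lack this property. Suppose two zero-reward actions lead to the same state, which pays a reward in $[-1,1]$ and then absorbs. Every policy has zero loss, but both bounds equal $2\gamma\lambda$ on $\U_\lambda$.

\subsection{Finite Horizons}

Our main theorem locates the width at which verification becomes tractable.

\begin{theorem}[Width threshold for finite horizons]\label{thm:finite}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Given an interval MDP with horizon $T$, a set-valued policy $\Pi$, and $0<\lambda\le1/(4T)$, one can compute in polynomial time a vector $C$ such that
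\[
\Reg^\lambda_s(\Pi)\le C(s)\le\Reg^0_s(\Pi)+17\lambda TH\,\Reg^1(\Pi)\quad\text{for every }s.
\]
Hence $(\lambda,1+17\lambda TH)$-verification is solvable in polynomial time.
\item Fix $T\ge24$, a rational $\gamma\in(0,1]$, and $\lambda\in[5\ln T/T,\,1]$. For horizon $T$, it is NP-hard to distinguish $\Reg^\lambda(\Pi)>0$ from $\Reg^1(\Pi)=0$. Hence $(\lambda,\alpha)$-verification is coNP-hard for every $\alpha$. This holds for singleton policies, known rewards in $[0,1]$, two successors in each uncertain row, and a single state with more than one action.
\end{enumerate}
\end{theorem}

In part (i), the horizon is part of the input. For fixed $\gamma<1$, the loss factor is bounded by a constant throughout the stated range. The certificate replaces each scalar perturbation by a vector, which gives a semidefinite program. We expand its value according to the set of layers that are perturbed. Random signs bound each scalar term by $\omega_f(1)$, up to a constant factor per perturbed layer. Grothendieck's inequality passes to vectors at another constant factor per perturbed layer. The resulting sum is of order $(1+4\lambda)^T-1$.

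Part (ii) uses paths of $L\approx T/2$ uncertain steps. At width of order $\log L/L$, the probability of completing a path can already vary by a factor of order $L$. This range is enough to encode a solution of a unique game, with a signal of size $4^{-L}/O(L^2)$. When the game has no good solution, reverse hypercontractivity bounds the signal by $O(21^{-L})$, even if every uncertain probability ranges over $[0,1]$.

\subsection{Discounted Models with Cycles}

Theorem~\ref{thm:finite}(ii) shows that no constant width works for all discounted models, even at a fixed discount factor, unless $\mathrm P=\mathrm{NP}$. The next theorem gives the threshold in terms of the number of states.

\begin{theorem}[Width threshold with cycles]\label{thm:stationary}
Consider discounted interval MDPs with $n$ states, with $\gamma$ part of the input.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For $0<\lambda\le1/(42(n+1))$, one can compute in polynomial time a vector $C$ such that
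\[
\Reg^\lambda_s(\Pi)\le C(s)\le\Reg^0_s(\Pi)+169\lambda(n+1)H\,\Reg^1(\Pi)\quad\text{for every }s.
\]
\item Fix $\varepsilon\in(0,1)$ and put $\lambda=n^{-1+\varepsilon}$. It is NP-hard to distinguish $\Reg^\lambda(\Pi)>0$ from $\Reg^1(\Pi)=0$, even for singleton policies and known rewards.
\end{enumerate}
\end{theorem}

This certificate needs only linear programs and matrix inversion. The reduction uses a random walk on a path, whose exit can be controlled by a bias little larger than the reciprocal of the path length.

\subsection{The Loss Factor and the Centering of Intervals}\label{sec:needed}

Suppose the intervals are not centered, and let $\U_\lambda$ be their contraction toward $M^0$. If the two sides of each interval differ by a factor of at most $K$, we use the shorter sides as half-widths. The resulting centered family lies in $\U_1$ at width one and contains $\U_\lambda$ at width $K\lambda$. Both certificates therefore apply with $K\lambda$ in place of $\lambda$. The next result shows that some dependence on $K$ is necessary, as is a loss factor above one.

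\begin{proposition}[Limits of the guarantee]\label{prop:needed}
Fix $\lambda\in(0,1]$ and a rational $\gamma\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For fixed $T\ge3$ and $1\le\alpha<1+\lambda\sum_{t=1}^{T-2}\gamma^t$, $(\lambda,\alpha)$-verification is coNP-hard at horizon $T$, even with known transitions.
\item If intervals need not be centered, $(\lambda,\alpha)$-verification is coNP-hard at horizon four for every $\alpha$.
\end{enumerate}
\end{proposition}

With known transitions, each signed advantage is linear in the rewards, so $\omega_f(\lambda)=\lambda\omega_f(1)$ can be computed exactly. Proposition~\ref{prop:reduce} then achieves $\alpha=1+5\lambda H$ at every width. Part (i) rules out $\alpha<1+\lambda(H-2)$ for the same class.

\subsection{Guarantees for Certified Augmentation}

Fixed-order augmentation \citep{song} starts from a seed and tries each missing action once. We keep an action when the enlarged policy satisfies $\max_sC(s)\le\alpha\delta$.

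\begin{corollary}[Augmentation with bounded conservatism]\label{cor:augment}
In the setting of Theorem~\ref{thm:finite}(i), put $\alpha=1+17\lambda TH$. Every seed with $\Reg^1\le\delta$ passes the test. From any passing seed, augmentation returns in polynomial time a policy $\Pi$ with $\Reg^\lambda(\Pi)\le\alpha\delta$. Every rejected extension, and every strict enlargement of $\Pi$, has loss above $\delta$ on $\U_1$.
\end{corollary}

The maximality in Theorem~5 of \citet{song} is relative to the policies that pass their certificate. Here each rejection implies that a violating model exists in the wider set.

\section{Discussion and Conclusions}\label{sec:discussion}

Verification remains hard far from the exact threshold. At horizon $T$, an efficient test must give up a factor of order at least $T/\log T$ in width, whatever loss factor it is allowed. A factor of order $T$ is enough, regardless of the numbers of states and actions.

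Some gaps remain. The two widths in Theorem~\ref{thm:finite} differ by the factor $20\ln T$. With uncertain transitions, our bounds on $\alpha-1$ differ by a factor of order $T$. Theorem~\ref{thm:stationary}(ii) uses a discount factor close to one, and the best dependence on $n$ at a fixed discount factor is open. Corollary~\ref{cor:augment} assumes a seed and does not approximate the largest action count. All bounds are worst-case statements, and we have not measured how conservative the certificates are on applied models.

\begin{thebibliography}{99}\small
\bibitem[Ahmed et~al.(2013)]{ahmed} Ahmed A, Varakantham P, Adulyasak Y, Jaillet P (2013) Regret based robust solutions for uncertain Markov decision processes. \emph{NeurIPS} 26.
\bibitem[Alon and Naor(2006)]{alon} Alon N, Naor A (2006) Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35(4).
\bibitem[Arora et~al.(1998)]{almss} Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3).
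\bibitem[Barak et~al.(2018)]{bks} Barak B, Kothari PK, Steurer D (2018) Small-set expansion in shortcode graph and the 2-to-2 conjecture. arXiv:1804.08662.
\bibitem[Ben-Tal and Nemirovski(2002)]{bental} Ben-Tal A, Nemirovski A (2002) On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM J. Optim.} 12(3).
\bibitem[Borell(1982)]{borell} Borell C (1982) Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.
\bibitem[Dinur et~al.(2018)]{dkkms} Dinur I, Khot S, Kindler G, Minzer D, Safra M (2018) Towards a proof of the 2-to-1 games conjecture? \emph{STOC}.
\bibitem[Dinur et~al.(2009)]{dmr} Dinur I, Mossel E, Regev O (2009) Conditional hardness for approximate coloring. \emph{SIAM J. Comput.} 39(3). arXiv:cs/0504062.
\bibitem[Doyle(1982)]{doyle} Doyle J (1982) Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D} 129(6).
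\bibitem[Engelen et~al.(2026)]{engelen} Engelen K, Junges S, P\'erez GA, Suilen M (2026) Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.
\bibitem[Fard and Pineau(2011)]{fard} Fard MM, Pineau J (2011) Non-deterministic policies in Markovian decision processes. \emph{J. Artificial Intelligence Res.} 40.
\bibitem[Garey et~al.(1976)]{gjs} Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1(3).
\bibitem[Ghavamzadeh et~al.(2016)]{ghavamzadeh} Ghavamzadeh M, Petrik M, Chow Y (2016) Safe policy improvement by minimizing robust baseline regret. \emph{NeurIPS} 29.
\bibitem[Gr\"otschel et~al.(1988)]{gls} Gr\"otschel M, Lov\'asz L, Schrijver A (1988) \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Hartman and Hlad\'ik(2016)]{hartman} Hartman D, Hlad\'ik M (2016) Tight bounds on the radius of nonsingularity. \emph{SCAN 2014}, LNCS, 109--115.
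\bibitem[H{\aa}stad(2001)]{hastad} H{\aa}stad J (2001) Some optimal inapproximability results. \emph{J. ACM} 48(4).
\bibitem[Iyengar(2005)]{iyengar} Iyengar GN (2005) Robust dynamic programming. \emph{Math. Oper. Res.} 30(2).
\bibitem[Khot et~al.(2023)]{kms} Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198(1).
\bibitem[Krivine(1979)]{krivine} Krivine JL (1979) Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31(1).
\bibitem[Mossel et~al.(2006)]{morss} Mossel E, O'Donnell R, Regev O, Steif JE, Sudakov B (2006) Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.} 154.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} Nilim A, El Ghaoui L (2005) Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53(5).
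\bibitem[OpenAI(2026)]{openai} OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.
\bibitem[Pisier(2012)]{pisier} Pisier G (2012) Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49(2).
\bibitem[Puterman(1994)]{puterman} Puterman ML (1994) \emph{Markov Decision Processes}. Wiley.
\bibitem[Raz(1998)]{raz} Raz R (1998) A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3).
\bibitem[Rigter et~al.(2021)]{rigter} Rigter M, Lacerda B, Hawes N (2021) Minimax regret optimisation for robust planning in uncertain Markov decision processes. \emph{AAAI}.
\bibitem[Rump(1999)]{rump} Rump SM (1999) Ill-conditioned matrices are componentwise near to singularity. \emph{SIAM Rev.} 41(1).
\bibitem[Song and Marrero(2026)]{song} Song ZH, Marrero W (2026) Flexible near-optimal policies under model uncertainty. arXiv:2611.38300.
\bibitem[Treil(2000)]{treil} Treil S (2000) The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.
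\bibitem[Xu and Mannor(2009)]{xu} Xu H, Mannor S (2009) Parametric regret in uncertain Markov decision processes. \emph{IEEE Conf. Decision and Control}.
\end{thebibliography}

\clearpage
\section*{Electronic Companion}
Appendix~\ref{app:facts} states the published results used in the proofs. Appendix~\ref{app:proofs} proves our results in the order of the main text.

\appendix
\section{Results from the Literature}\label{app:facts}

Grothendieck's constant is less than two \citep{krivine}, which gives the following inequality.

\begin{fact}[Grothendieck's inequality]\label{fact:groth}
For a real matrix $(a_{ij})$ and Euclidean vectors $s_i,t_j$ of norm at most one,
\[
\sum_{i,j}a_{ij}\ip{s_i}{t_j}\le2\max_{x_j\in\{\pm1\}}\sum_i\Bigl|\sum_ja_{ij}x_j\Bigr|.
\]
\end{fact}

A \emph{game} is a bipartite multigraph with a rational probability distribution on its edges and a map $\sigma_e:[R]\to[R']$ for each edge $e=(u,v)$. A labeling $\Lambda$ satisfies $e$ if $\sigma_e(\Lambda(u))=\Lambda(v)$. The \emph{value} is the largest probability of a satisfied edge. The game is \emph{unique} if $R=R'$ and every $\sigma_e$ is a permutation.

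\begin{fact}[Hardness of games]\label{fact:games}
For each $\varepsilon\in(0,2/5)$, both of the following problems are NP-hard for alphabet sizes that depend only on $\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Distinguish games of value one from games of value at most $\varepsilon$ \citep{almss,raz}.
\item Distinguish unique games of value at least $2/5$ from those of value at most $\varepsilon$ \citep{dkkms,bks,kms}.
\end{enumerate}
\end{fact}

For $f:[q]^R\to[0,1]$, let $I_i^{\le k}(f)$ be the degree-$k$ influence of coordinate $i$ under the uniform measure. It is the Fourier weight of $f$ on terms that involve $i$ and at most $k$ coordinates, and it satisfies $\sum_iI_i^{\le k}(f)\le k$. The next fact is Theorem~3.1 of \citet{dmr} for the operator that moves to a uniformly chosen different symbol. Its nontrivial eigenvalues equal $-1/(q-1)$.

\begin{fact}[Noise inequality]\label{fact:dmr}
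For $q\ge3$ and $\varepsilon>0$, there are $k\ge1$ and $\kappa>0$ with the following property for all $R$. Let $x$ be uniform on $[q]^R$, and let each $y_i$ be independently uniform on $[q]\setminus\{x_i\}$. Suppose $f,g:[q]^R\to[0,1]$ have means $\mu,\nu$ and $\min\{I_i^{\le k}(f),I_i^{\le k}(g)\}<\kappa$ for every $i$. Then
\[
\E f(x)g(y)\ge\Pr[X\le\Phi^{-1}(\mu),\ Y\ge\Phi^{-1}(1-\nu)]-\varepsilon,
\]
where $X,Y$ are standard Gaussians with correlation $1/(q-1)$ and distribution function $\Phi$.
\end{fact}

\begin{fact}[Reverse hypercontractivity]\label{fact:borell}
If $X,Y$ are standard Gaussians with correlation $\varrho\in[0,1)$, then Borel sets $S,S'$ satisfy $\Pr[X\in S,Y\in S']\ge(\Pr[X\in S]\Pr[Y\in S'])^{1/(1-\varrho)}$ \citep{borell,morss}.
\end{fact}

\section{Proofs and Constructions}\label{app:proofs}

Vector inequalities and absolute values are componentwise, and $\one_j$ is the $j$th coordinate vector.

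\subsection{From advantages to cumulative loss}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
We split the loss at $V^\pi_M$ and bound the two parts by the same argument. Put
\[
\delta=\Reg^1(\Pi),\qquad D^+_M=V^\star_M-V^\pi_M,\qquad D^-_M=V^\pi_M-W^\Pi_M.
\]
Let $\mathcal A^+(s)=\mathcal A(s)$, $\mathcal A^-(s)=\Pi(s)$, and $f^\pm_{sa}(M)=\pm A_M(s,a)$. The Bellman equations give
\begin{equation}\label{eq:D}
D^\pm_M(s)=\max_{a\in\mathcal A^\pm(s)}\{f^\pm_{sa}(M)+\gamma p_{sa}^\top D^\pm_M\}.
\end{equation}
For $M\in\U_1$, both vectors are nonnegative and their sum is at most $\delta$. Thus \eqref{eq:D} implies $f^\pm_{sa}(M)\le\delta$ for $a\in\mathcal A^\pm(s)$.

Fix a sign and suppress it. Let $D=D_{M^0}$, and let $E_{sa}$ be the given estimate of $f_{sa}$. For the pairs allowed by this sign, define
\[
\ell_{sa}=D(s)-f_{sa}(M^0)-\gamma(p^0_{sa})^\top D\ge0,\qquad
\kappa=\max_{s,a}\{E_{sa}-\ell_{sa}\}+\tfrac\lambda2\|D\|_\infty.
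\]
These quantities are computable in polynomial time. Some $\ell_{sa}$ is zero, so $\kappa\ge0$.

\emph{Validity.} Let $M\in\U_\lambda$. The vector $p_{sa}-p^0_{sa}$ has sum zero and $\ell_1$ norm at most $\lambda$. Since $D\ge0$, we have $(p_{sa}-p^0_{sa})^\top D\le\lambda\|D\|_\infty/2$. Therefore $f_{sa}(M)+\gamma p_{sa}^\top D\le D(s)+\kappa$, and \eqref{eq:D} yields
\[
(D_M-D)(s)\le\kappa+\gamma\max_ap_{sa}^\top(D_M-D).
\]
Iterating gives $D_M\le D+H\kappa$. For a finite horizon, the iteration ends at $\bot$, where both vectors vanish.

\emph{Size.} Since $0\le D\le\delta$, we have $-f_{sa}(M^0)\le\ell_{sa}+\delta$. Hence $E_{sa}\le\theta(\delta-f_{sa}(M^0))\le\theta(2\delta+\ell_{sa})$. As $\theta\le1$, it follows that $\kappa\le(2\theta+\lambda/2)\delta$.

The vector $C=D^+_{M^0}+D^-_{M^0}+H(\kappa^++\kappa^-)$ has both required properties.
\end{proof}

\subsection{A perturbation identity}\label{app:identity}

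Both certificates use the following description of a signed advantage $f(M)=\pm A_M(s,a)$. If $a=\pi(s)$, then $f=0$ and zero is an estimate. Otherwise, add to the Markov chain of $\pi$ a state $o$ with reward $r_{sa}$, row $p_{sa}$, and no incoming transitions. The value vector $V$ of this chain satisfies $f=\pm(V(o)-V(s))$. The chain has $N=n+1$ states, whose rewards and rows vary independently. We index their half-widths as $\eta_i$ and $\rho_{ij}$. For a finite horizon, we put $o$ in the layer of $s$ and replace the row of $\bot$ by zero, which makes the transition matrix nilpotent.

Let $(r^0,P^0)$ be the nominal chain, and put
\[
G=(I-\gamma P^0)^{-1},\qquad V^0=Gr^0,\qquad d=\pm G^\top(\one_o-\one_s).
\]
If reward $i$ changes by $\xi_i$ and row $i$ by $z_i$, the policy evaluation equation becomes
\begin{equation}\label{eq:pert}
V=V^0+Gw,\qquad w_i=\xi_i+\gamma z_i^\top V,\qquad\text{and then}\qquad f(M)-f(M^0)=d^\top w.
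\end{equation}

\subsection{The finite-horizon certificate}

We first iterate Grothendieck's inequality along a chain of matrices.

\begin{lemma}[Chain inequality]\label{lem:chain}
Let $I_1,\dots,I_k$ be disjoint finite sets, and let $d_c,B_{cc'},b_c$ be real numbers. For a unit vector $e$ and real matrices $U_c$ of operator norm at most one, define
\[
\Gamma(U)=\sum_{c_1\in I_1,\dots,c_k\in I_k}d_{c_1}B_{c_1c_2}\cdots B_{c_{k-1}c_k}b_{c_k}\ip e{U_{c_1}\cdots U_{c_k}e}.
\]
Then $\Gamma(U)\le2^{k-1}\max_x\Gamma(x)$, where the maximum is over scalars $U_c=x_c\in\{\pm1\}$.
\end{lemma}

\begin{proof}
For $k=1$, we have $\Gamma(U)\le\sum_c|d_cb_c|=\max_x\Gamma(x)$. For $k\ge2$ and $i\in I_{k-1}$, put
\[
h_i=\sum_{c_1,\dots,c_{k-2}}d_{c_1}B_{c_1c_2}\cdots B_{c_{k-2}i}\,U_{c_{k-2}}^\top\cdots U_{c_1}^\top e,
\]
with $h_i=d_ie$ when $k=2$. Apply Fact~\ref{fact:groth} with $a_{ij}=\|h_i\|B_{ij}b_j$. It gives signs $x_j$, $j\in I_k$, such that
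\[
\Gamma(U)=\sum_{i,j}B_{ij}b_j\ip{U_i^\top h_i}{U_je}\le2\sum_i\|h_i\|\,|b'_i|,\qquad b'_i=\sum_jB_{ij}b_jx_j.
\]
Choose $U'_i$ of norm at most one with $\ip{h_i}{U'_ie}=\operatorname{sign}(b'_i)\|h_i\|$. The last sum equals $\sum_ib'_i\ip{h_i}{U'_ie}$. This is a form of the same kind on $I_1,\dots,I_{k-1}$ with final coefficients $b'$. Its scalar values are values of $\Gamma$ with the last signs fixed, so induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
We compute a $4\lambda T$-estimate of each signed advantage $f$, using the notation of Appendix~\ref{app:identity} and writing $\omega=\omega_f$.

\emph{Independent coordinates.} Associate with each state $i\ne\bot$ an index $(i,*)$ and an index $(i,j)$ for every $j$ with $\rho_{ij}>0$. These indices belong to the layer of $i$. Let $\bar\rho_i$ be the vector $(\rho_{ij})_j$ normalized to have sum one, when it is nonzero. A real vector $x$ on the indices defines the perturbation
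\[
\xi_i=x_{i*}\eta_i,\qquad z_i=\sum_jx_{ij}\rho_{ij}(\one_j-\bar\rho_i).
\]
Every perturbation allowed in $\U_\lambda$ arises from some $|x|\le\lambda$. Indeed, $x_{ij}=z_{ij}/\rho_{ij}$ works because $z_i$ has sum zero. Conversely, if $|x|\le1/2$, then $z_i$ has sum zero and $|z_{ij}|\le\rho_{ij}$, so the perturbation is allowed in $\U_1$.

Put $y_{i*}=\eta_i$, $y_{ij}=\gamma\rho_{ij}(\one_j-\bar\rho_i)^\top V$, and $g_c=x_cy_c$. Then $w_i$ is the sum of $g_c$ over the indices of state $i$. Write $d_c=d_i$ for those indices. Equation~\eqref{eq:pert} becomes
\begin{equation}\label{eq:system}
g_c=x_c\Bigl(b_c+\sum_{c'}B_{cc'}g_{c'}\Bigr),\qquad F(x):=f(M)-f(M^0)=\sum_cd_cg_c,
\end{equation}
where $b$ and $B$ are computable in polynomial time. The quantity $y_c$ involves only values at later layers or at $\bot$. Thus $B_{cc'}=0$ unless $c'$ belongs to a strictly later layer than $c$.

\emph{Scalar terms.} Repeated substitution in \eqref{eq:system} gives $F=\sum_JF_J$, where $J=\{t_1<\dots<t_k\}$ ranges over nonempty sets of layers and
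\[
F_J(x)=\sum_{c_l\text{ in layer }t_l}d_{c_1}B_{c_1c_2}\cdots B_{c_{k-1}c_k}b_{c_k}\,x_{c_1}\cdots x_{c_k}.
\]
Fix a sign vector $x$. Multiply its coordinates in layer $t$ by $\epsilon_t/2$, where the $\epsilon_t$ are independent uniform signs. The resulting perturbation is allowed in $\U_1$, so
\[
Y=\omega(1)-\sum_J2^{-|J|}F_J(x)\prod_{t\in J}\epsilon_t\ge0.
\]
Since $\E Y=\omega(1)$, we obtain
\begin{equation}\label{eq:FJ}
2^{-|J|}|F_J(x)|=\Bigl|\E\,Y\prod_{t\in J}\epsilon_t\Bigr|\le\omega(1).
\end{equation}

\emph{The relaxation.} Over Euclidean vectors $e$ and $g_c$, define
\begin{equation}\label{eq:sdp}
S=\max\Bigl\{\sum_cd_c\ip e{g_c}:\ \|e\|^2=1,\ \ \|g_c\|^2\le\lambda^2\Bigl\|b_ce+\sum_{c'}B_{cc'}g_{c'}\Bigr\|^2\text{ for all }c\Bigr\}.
\end{equation}
This is a semidefinite program in the Gram matrix. Solutions of \eqref{eq:system} with $|x|\le\lambda$ are feasible in dimension one, so $S\ge\omega(\lambda)$.

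For any feasible vectors, there are matrices $U_c$ of norm at most one with $g_c=\lambda U_c(b_ce+\sum_{c'}B_{cc'}g_{c'})$. Repeated substitution writes the objective as $\sum_J\lambda^{|J|}F_J(U)$, where $\ip e{U_{c_1}\cdots U_{c_k}e}$ replaces $x_{c_1}\cdots x_{c_k}$. Lemma~\ref{lem:chain} and \eqref{eq:FJ} give
\begin{equation}\label{eq:S}
S\le\sum_{J\ne\varnothing}\lambda^{|J|}2^{|J|-1}2^{|J|}\omega(1)=\frac{(1+4\lambda)^T-1}2\,\omega(1)\le\frac72\lambda T\,\omega(1).
\end{equation}
The last step uses $\exp(t)-1\le7t/4$ at $t=4\lambda T\in[0,1]$.

\emph{Finite precision.} Working backward through the layers, delete each index $c$ for which $b_c=0$ and $B_{cc'}=0$ for all remaining $c'$. Its vector must be zero. On the remaining indices, take mutually orthogonal vectors with
\[
\|e\|^2=1,\qquad\|g_c\|^2=\frac{\lambda^2}2\Bigl(b_c^2+\sum_{c'}B_{cc'}^2\|g_{c'}\|^2\Bigr)>0.
\]
Their Gram matrix is positive definite, satisfies all inequalities strictly, and has polynomial encoding length. Backward induction also bounds every feasible vector by $2^{\mathrm{poly}}$. Within the affine space $\|e\|^2=1$, the feasible set therefore has known inner and outer balls with radii of polynomial encoding length. The ellipsoid method approximates $S$ in time polynomial in the input length and the number of accuracy bits \citep{gls}.

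No path visits a state of a layer twice, so $f$ is affine in each state's reward and row separately. Hence $\omega(\lambda)$ and $\omega(1)$ are attained at vertices and have polynomial encoding length. We can thus compute $\beta=2^{-\mathrm{poly}}$ such that each is zero or at least $\beta$. Compute a rational $\widehat S\in[S,S+\lambda\beta/2]$. If $\widehat S<\beta$, then $\omega(\lambda)=0$, and we output zero. Otherwise $S>0$, so \eqref{eq:S} gives $\omega(1)\ge\beta$. We then output $\widehat S$, which lies in $[\omega(\lambda),4\lambda T\omega(1)]$.

Proposition~\ref{prop:reduce} with $\theta=4\lambda T$ gives the stated vector, since $4\theta+\lambda\le17\lambda T$. As $\Reg^0\le\Reg^1$, accepting when $\max_sC(s)\le(1+17\lambda TH)\delta$ solves the verification problem.
\end{proof}

\subsection{Hardness at a fixed horizon}

Let $\tau=19/20$ and $q\ge3$. Given a unique game, draw an edge $e=(u,v)$ and a uniform $x\in[q]^R$. Then draw each $y_{\sigma_e(i)}$ independently and uniformly from $[q]\setminus\{x_i\}$. For families of functions $f_u,g_v:[q]^R\to[0,1]$, define the bilinear form
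\[
\Psi(f,g)=\E_e\bigl[\tau\,(\E f_u)(\E g_v)-\E_{x,y}f_u(x)g_v(y)\bigr].
\]

\begin{lemma}[A gap with a positive floor]\label{lem:gap}
For each $q\ge3$ there is $\varepsilon_q>0$ such that every unique game has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If its value is at least $2/5$, some $f,g$ with values in $[1/(q+1),1]$ satisfy $\Psi(f,g)\ge1/(5(q+1)^2)$.
\item If its value is at most $\varepsilon_q$, all $f,g$ with values in $[0,1]$ satisfy $\Psi(f,g)\le3\tau^{q-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} For an optimal labeling $\Lambda$, let $f_u(x)=1$ if $x_{\Lambda(u)}=1$ and $f_u(x)=1/(q+1)$ otherwise. Define $g_v$ in the same way. All means equal $2/(q+1)$. On an unsatisfied edge, the two selected symbols are independent, so $\E f_u(x)g_v(y)=4/(q+1)^2$. On a satisfied edge they cannot both equal one, and the expectation is $3/(q+1)^2$. Hence
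\[
\Psi(f,g)\ge\frac{4\tau-4+2/5}{(q+1)^2}=\frac1{5(q+1)^2}.
\]

\emph{Part (b).} Take $k,\kappa$ from Fact~\ref{fact:dmr} with error $\tau^{q-1}$, where we may assume $\kappa\le1/2$. Put $\varepsilon_q=\tau^{q-1}(\kappa/k)^2$. At each vertex, list the coordinates whose degree-$k$ influence is at least $\kappa$. Each list has at most $k/\kappa$ entries. Call an edge \emph{matched} if $\sigma_e$ maps some entry in the list of $u$ to an entry in the list of $v$. Random labels from the nonempty lists satisfy each matched edge with probability at least $(\kappa/k)^2$. Matched edges therefore have total probability at most $\tau^{q-1}$, and each contributes at most one.

For an unmatched edge, put $t=(\E f_u)(\E g_v)$. Facts~\ref{fact:dmr} and~\ref{fact:borell} bound its contribution by
\[
t\bigl(\tau-t^{1/(q-2)}\bigr)+\tau^{q-1}.
\]
The first term is positive only if $t<\tau^{q-2}$, so it is at most $\tau^{q-1}$. Adding the contributions proves the bound.
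\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
We represent each function value in $\Psi$ as the probability of completing a path. Put
\[
L=\lfloor(T-3)/2\rfloor\ge10,\qquad q=60L,\qquad\beta=3\tau^{q-1}.
\]
We reduce from Fact~\ref{fact:games}(b) with $\varepsilon=\varepsilon_q$. The numbers $q$ and $R$ depend only on $T$.

\emph{Construction.} Each uncertain row below has two successors, with nominal probabilities $1/2$ and half-widths $1/2$. All other rows are known. Unspecified rewards are zero.

For each right vertex $v$ and $y\in[q]^R$, create states $(v,y,t)$ for $0\le t\le L$. For $t<L$, an uncertain row leads to $(v,y,t+1)$ or $\bot$. State $(v,y,L)$ pays one and moves to $\bot$. Let $g_v(y)$ be the probability of completing this path.

For each left vertex $u$ and $x\in[q]^R$, create a live path and a dead path, each with positions $0,\dots,L$. At a live position $t<L$, an uncertain row leads to position $t+1$ of either path. A dead position $t<L$ leads to the next dead position. Let $f_u(x)$ be the probability of remaining live from position $0$ to position $L$. At position $L$ of either path, draw an edge $e=(u,v)$ conditional on $u$. The live path then moves with probability $\tau$ to $(v,y,0)$ for a uniform $y$, and otherwise to $\bot$. The dead path moves to $(v,y,0)$, with $y$ drawn conditional on $e$ and $x$ as in $\Psi$.

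The start state has two actions $a'$ and $a$. Both draw $u$ from its marginal distribution and $x$ uniformly. Action $a'$ enters the live path. Action $a$ enters the dead path and pays $\gamma^{2L+2}\beta$. The policy $\Pi$ recommends only $a$, and every other state has one action. The construction has polynomial size and $2L+3\le T$ layers.

The unit rewards arrive at time $2L+2$. The outcomes of $a'$ and $a$ differ when the path stays live, which has probability $f_u(x)$. Thus the loss at the start state is
\begin{equation}\label{eq:lossPsi}
\gamma^{2L+2}\max\{0,\Psi(f,g)-\beta\},
\end{equation}
and the loss elsewhere is zero.

\emph{Games of small value.} Every model in $\U_1$ gives functions with values in $[0,1]$. Lemma~\ref{lem:gap}(b) and \eqref{eq:lossPsi} imply $\Reg^1(\Pi)=0$.

\emph{Games of value at least $2/5$.} For $T\ge24$, we have $(3/2-10/T)\ln T\ge\ln30$. Since $L\ge(T-4)/2$,
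\[
\lambda L\ge\tfrac52(1-4/T)\ln T\ge\ln(30T)\ge\ln(q+1).
\]
Hence $(1-\lambda)^L\le1/(q+1)$. In $\U_\lambda$, the completion probabilities can therefore take any values in $[2^{-L}/(q+1),\,2^{-L}]$, independently across paths. Choose $2^{-L}$ times the functions in Lemma~\ref{lem:gap}(a). Bilinearity gives
\[
\Psi\ge\frac{4^{-L}}{5(60L+1)^2}>\frac{16}5\,21^{-L}>\beta.
\]
The middle inequality is $(21/4)^L>16(60L+1)^2$. It holds at $L=10$, and the ratio of its sides increases thereafter. The last inequality uses $\tau^{60}<1/21$ and $3/\tau<16/5$. By \eqref{eq:lossPsi}, $\Reg^\lambda(\Pi)>0$. Taking $\delta=0$ gives the claim for every $\alpha$.
\end{proof}

\subsection{Models with cycles}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(i)]
We bound \eqref{eq:pert} by a nonnegative linear system and control its cycles by adapting the argument of \citet{rump}. Let $Z_i=\{z:|z_j|\le\rho_{ij},\ \sum_jz_j=0\}$, and fix any $\mu>\omega_f(1)$. Define seminorms on vectors $\tilde w=(w_0,w)\in\mathbb R^{1+N}$ by
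\[
\phi_0(\tilde w)=|d^\top w|/\mu,\qquad
\phi_i(\tilde w)=\eta_i|w_0|+\gamma\max_{z\in Z_i}z^\top(w_0V^0+Gw)\quad(1\le i\le N).
\]
Put $B_{ij}=\phi_i(\one_j)$ for $0\le i,j\le N$, so that $B_{00}=0$. Let $\zeta$ be the largest geometric mean of the entries of $B$ along a directed cycle, including loops.

For positive $\zeta'\ge\zeta$, let $\kappa_i\ge1$ be the largest product of entries of $B/\zeta'$ along a walk from $i$, where the empty walk has product one. This number is finite and satisfies
\begin{equation}\label{eq:scale}
B_{ij}\kappa_j\le\zeta'\kappa_i.
\end{equation}

\emph{The cycle bound $\zeta\le6$.} Suppose $\zeta>6$, and take $\zeta'=\zeta$. Choose a simple cycle $i_1\to\dots\to i_k\to i_1$ with mean $\zeta$, with $i_1=0$ if it contains $0$. Multiplying \eqref{eq:scale} around the cycle shows that equality holds on its arcs. Let
\[
\tilde w=\sum_{l=1}^k\epsilon_l3^{-l}\kappa_{i_l}\one_{i_l},\qquad\epsilon_1=1.
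\]
For $l<k$, choose the sign $\epsilon_{l+1}$ so that $\phi_{i_l}$ of the first $l+1$ terms is at least $\phi_{i_l}$ of term $l+1$ alone, which is $3^{-l-1}\zeta\kappa_{i_l}$. One of the two signs works by the triangle inequality. By \eqref{eq:scale}, the later terms have total seminorm at most half this amount. Hence
\[
\phi_{i_l}(\tilde w)\ge\tfrac16\,3^{-l}\zeta\kappa_{i_l}>|\tilde w_{i_l}|.
\]
For $l=k$, comparing the first term with all the others gives $\phi_{i_k}(\tilde w)\ge\zeta\kappa_{i_k}/6>|\tilde w_{i_k}|$. If $i_1=0$, then $k\ge2$ and both choices of $\epsilon_2$ work. We take the sign of $d_{i_2}$, and the same estimate gives $d^\top w/\mu>w_0>0$.

Coordinates outside the cycle are zero, so $|w_i|\le\phi_i(\tilde w)$ for all $i\ge1$. Since $Z_i$ is convex and symmetric, there are $|\xi_i|\le\eta_i$ and $z_i\in Z_i$ with $w_i=w_0\xi_i+\gamma z_i^\top V$, where $V=w_0V^0+Gw$. The corresponding chain $(r,P)$ is allowed in $\U_1$ and satisfies $(I-\gamma P)V=w_0r$. If the cycle avoids $0$, then $w_0=0$, which forces $V=0$ and $w=0$, a contradiction. Otherwise $V/w_0$ is the value vector of this chain. Then $f$ increases by $d^\top w/w_0>\mu$, again a contradiction.

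\emph{The estimate.} Let $B'=(B_{ij})_{i,j\ge1}$ and $b=(B_{i0})_{i\ge1}$. They do not depend on $\mu$ and can be computed by linear programming. By \eqref{eq:scale} with $\zeta'=6$, the spectral radius of $\lambda B'$ is at most $6\lambda N\le1/7$. For a model in $\U_\lambda$, \eqref{eq:pert} gives $|w|\le\lambda(b+B'|w|)$. Consequently,
\[
\omega_f(\lambda)\le E:=\lambda|d|^\top(I-\lambda B')^{-1}b=\sum_{k\ge1}\lambda^k|d|^\top(B')^{k-1}b.
\]
The quantity $|d|^\top(B')^{k-1}b/\mu$ is a sum of $N^k$ products of entries of $B$ along closed walks of length $k+1$. Each product is at most $6^{k+1}$. Letting $\mu$ decrease to $\omega_f(1)$ gives
\[
E\le\frac{36\lambda N}{1-6\lambda N}\,\omega_f(1)\le42\lambda N\,\omega_f(1).
\]
Apply Proposition~\ref{prop:reduce} with $\theta=42\lambda N\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(ii)]
We reduce from Max-Cut \citep{gjs}. Take a graph with $m\ge1$ edges and no isolated vertices, and a target $k$. Put
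\[
L=(96m^2)^{\lceil1/\varepsilon\rceil},\qquad\lambda_0=16m/L,\qquad\gamma=1-1/(2L^2),\qquad\beta=1/(16m).
\]

\emph{Construction.} A \emph{switch} is a walk on $\{-L,\dots,L\}$ that starts at zero and exits at $\pm L$. Each interior position has reward zero and moves up or down, with nominal probabilities $1/2$ and half-widths $1/2$. At width $\lambda_0$, every step can favor a chosen exit with probability $(1+\lambda_0)/2$. The other exit then has probability at most $((1-\lambda_0)/(1+\lambda_0))^L\le\exp(-32m)\le\beta/2$. The expected exit time is at most $L/\lambda_0$, and $(1-\gamma)L/\lambda_0=\beta/2$. Thus the discounted probability of the chosen exit is at least $1-\beta$.

Create an absorbing state $\bot$ and a goal state that pays one and moves to $\bot$. Each vertex $i$ has a switch with these two states as exits. Let $y_i\in[0,1]$ be the value at its entrance. Each edge $\{i,j\}$ has a switch whose exits are the entrances for $i$ and $j$. Its entrance value $x_{ij}$ is at most $\max\{y_i,y_j\}$ in every model.

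At the start state, action $a'$ pays zero and enters the switch of a uniform edge. The recommended action $a$ pays $\gamma(k-1/2)/(2m)$ and enters the switch of a uniform endpoint of a uniform edge. No other state has a choice, so the loss is the positive part of
\begin{equation}\label{eq:cut}
\frac\gamma m\Bigl[\sum_{\{i,j\}}\Bigl(x_{ij}-\frac{y_i+y_j}2\Bigr)-\frac k2+\frac14\Bigr].
\end{equation}
There are $n\le3m(2L-1)+3\le6mL$ states. Hence $n^{-1+\varepsilon}\ge L^\varepsilon/(6mL)\ge\lambda_0$.

\emph{Correctness.} In every model, the sum in \eqref{eq:cut} is at most $\frac12\sum_{\{i,j\}}|y_i-y_j|$. By convexity, this is at most half the maximum cut. If no cut has $k$ edges, then \eqref{eq:cut} is negative and $\Reg^1(\Pi)=0$.

If a cut has at least $k$ edges, bias the vertex switches so that $y_i\ge1-\beta$ on one side and $y_i\le\beta$ on the other. Bias each edge switch toward its larger value, so that $x_{ij}\ge\max\{y_i,y_j\}-\beta$. Each cut edge contributes at least $1/2-2\beta$, and each other edge at least $-\beta$. The bracket in \eqref{eq:cut} is at least $1/4-2m\beta>0$. Thus $\Reg^\lambda(\Pi)\ge\Reg^{\lambda_0}(\Pi)>0$.
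\end{proof}

\subsection{Limits of the guarantee}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
Both parts reduce from Fact~\ref{fact:games}(a) with value gap $1$ versus $\varepsilon^2$, for a small rational $\varepsilon$. For each right vertex $v$ and $z\in\{\pm1\}^{R'}$, create a state $(v,z)$ in the last layer. It pays an uncertain reward $x_v(z)\in[-1,1]$, with nominal value zero, and moves to $\bot$.

Let $\nu_u$ draw an edge $e=(u,v)$ conditional on $u$ and then $(v,z)$ with $z$ uniform. For $a\in[R]$, let $\nu_{ua}$ do the same with $z$ conditioned on $z_{\sigma_e(a)}=1$. The expected reward under $\nu_{ua}$ exceeds that under $\nu_u$ by
\[
c_u(a)=\E_{e\mid u}\,\widehat x_v(\sigma_e(a))\in[-1,1],\qquad\widehat x_v(b)=\E_z\,x_v(z)z_b.
\]
If a labeling $\Lambda$ satisfies every edge, the rewards $x_v(z)=\lambda z_{\Lambda(v)}$ give $c_u(\Lambda(u))=\lambda$ and $c_u(a)\ge0$ for all $a$. If the game has value at most $\varepsilon^2$, all rewards in $[-1,1]$ satisfy
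\begin{equation}\label{eq:decode}
\E_u\max_a|c_u(a)|\le\varepsilon.
\end{equation}
To see this, label $u$ by a maximizer $a_u$, and label $v$ by $b$ with probability at least $\widehat x_v(b)^2$, as Parseval's identity permits. The expected satisfied weight is at least $\E_e\widehat x_v(\sigma_e(a_u))^2\ge(\E_u|c_u(a_u)|)^2$.

\emph{Part (i).} Fix a small rational $\kappa>0$. For $1\le t\le T-2$, create states $(t,u)$ with zero-reward actions $0,1,\dots,R$, and recommend action $0$. With probability $\kappa$, action $0$ moves according to $\nu_u$, and action $a\ge1$ according to $\nu_{ua}$. Otherwise each action moves to $(t+1,u')$ for an independent $u'$ from the left marginal, or to $\bot$ when $t=T-2$. The start state has two actions, both leading to $(1,u)$ for a random $u$. The recommended action pays zero, and the other pays $\gamma\kappa$.

Put $\bar c=\E_u\max\{0,\max_ac_u(a)\}$. The loss at the start state equals
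\[
\gamma\kappa\Bigl(1+\bar c\sum_{t=1}^{T-2}\gamma^t(1-\kappa)^{t-1}\Bigr),
\]
and the loss at every state is at most $\gamma\kappa(1+T\bar c)$. Set $\delta=\gamma\kappa(1+T\varepsilon)$. For a game of small value, \eqref{eq:decode} gives $\Reg^1(\Pi)\le\delta$. For a game of value one, some model in $\U_\lambda$ has $\bar c\ge\lambda$. Then $\Reg^\lambda(\Pi)>\alpha\delta$ for sufficiently small constants $\kappa$ and $\varepsilon$.

\emph{Part (ii).} At the start state, one action moves to a random left vertex $u$. State $u$ moves to $(u,a)$ with probability $p_u(a)\in[0,1]$, and its nominal row is uniform. State $(u,a)$ moves according to $\nu_{ua}$. These steps have reward zero. The recommended action pays $\gamma^3\varepsilon$ and reaches the distribution $\E_u\nu_u$ in three known steps. The loss is the positive part of
\[
\gamma^3\Bigl(\E_u\sum_ap_u(a)c_u(a)-\varepsilon\Bigr).
\]
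For a game of small value, it vanishes by \eqref{eq:decode}. For a game of value one, the contracted intervals allow $p_u(\Lambda(u))\ge\lambda$, so the expectation can be at least $\lambda^2$. Choose $\varepsilon<\lambda^2$ and $\delta=0$.
\end{proof}

\subsection{Certified augmentation}

\begin{proof}[Proof of Corollary~\ref{cor:augment}]
Theorem~\ref{thm:finite}(i) gives $\Reg^\lambda\le\max_sC(s)\le\alpha\Reg^1$ for each tested policy. A passing policy therefore has $\Reg^\lambda\le\alpha\delta$, and a rejected policy has $\Reg^1>\delta$. There is one test for the seed and one per missing action. A strict enlargement of the output includes some rejected action, so it contains the extension tested at that time. Monotonicity of the loss completes the proof.
\end{proof}

\end{document}
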